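# A short proof of the iteration bounds of an inexact interior-point method for convex quadratic symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bounds of Pirhaji, Mansouri and Zangiabadi for inexact feasible Nesterov–Todd methods for convex quadratic programming over a symmetric cone of rank $n$. Started in the appropriate neighborhood of the central path, with duality measure polynomially bounded in $1/\varepsilon$, the short-step method needs $O(\sqrt n\log\frac1\varepsilon)$ iterations and the large-step method needs $O(n\log\frac1\varepsilon)$. Both bounds follow from one lemma, because both neighborhoods are described by convex cones that doubly stochastic maps preserve. Only textbook facts on Euclidean Jordan algebras are assumed. The residual in the complementarity equation may point in any direction, provided its relative size is at most $0.3$ in the Frobenius norm (short step) or $0.05$ in the spectral norm (large step).

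**Keywords:** Convex quadratic symmetric cone programming, inexact feasible interior-point method, doubly stochastic map, polynomial complexity.

**MSC(2010):** Primary: 90C51; Secondary: 90C25, 17C20.

## 1. Introduction

Interior-point methods (IPMs) have been central to optimization since the work of Karmarkar [10]. Nesterov and Todd [11] carried primal-dual IPMs over to symmetric cones. Faybusovich [4] and Schmieta and Alizadeh [14] developed their analysis by means of Euclidean Jordan algebras.

An inexact feasible IPM solves the feasibility equations of the Newton system exactly and leaves a residual $r$ in the complementarity equation, whose right-hand side we call $\xi$. For convex quadratic programming, Gondzio [6] showed that the classical iteration bounds survive when $\|r\|\le\delta\|\xi\|$ for a small constant $\delta$. Augustino et al. obtained short-step results for semidefinite [2] and second-order cone [1] optimization, for the whole Monteiro–Zhang family of directions.

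Pirhaji, Mansouri and Zangiabadi [12, Theorems 4.10 and 5.4] extended both of Gondzio's bounds to convex quadratic symmetric cone programming (CQSCP), with Nesterov–Todd (NT) directions and the residual $r=\delta\xi$. Their proof treats the two neighborhoods by separate computations, and in the large-step case it treats the smallest and largest eigenvalues separately as well. It imports from [14] a spectral invariance theorem, comparison inequalities for the Jordan product, eigenvalue perturbation bounds and a condition-number estimate. Strict feasibility comes from a determinant lemma and a continuity argument.

We prove the same two theorems, for the same methods, parameters and starting points, without citing any of these results. Two observations make this possible.

1. Each neighborhood says that a product of $x$ and $s$ lies in a convex cone. After a step, the scaled Jordan product is a convex combination of the old product and a perturbed multiple of the identity. Only the latter has to be examined, and one norm bound suffices for it.
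2. The three products of $x$ and $s$ that occur in the analysis are linked by doubly stochastic maps, and such maps preserve both cones. This one fact supplies the scaling invariance and the comparison inequalities, for both neighborhoods.

The proof covers every residual with $\|r\|\le\delta\|\xi\|$, in the norm attached to the neighborhood. This includes $r=\delta\xi$.

Several ingredients are known. The parameters, the residual condition and the estimates of $\xi$ are Gondzio's [6], and the expansion of the new product is classical [15]. Lemma 2.1 is the Lyapunov lemma, used for IPMs by Rangarajan [13]. Lemma 4.1 is a case of a majorization theorem of Gowda [7]. Gowda [8, Theorem 4.2] also derived the comparison inequalities of [14, Lemma 30] from a doubly stochastic map, which is the first map of our Lemma 4.2 when $p=e$. Lemma 4.3 is a standard polarization estimate; compare [9]. We prove all of these in a few lines each. Our contribution is the joint treatment of scaling and comparison in Lemma 4.2 and the reduction of both methods to Lemma 4.4.

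Section 2 collects the algebraic background, and Section 3 describes the methods. Section 4 contains the common analysis and the short-step bound. The large-step bound is proved in Section 5, and Section 6 concludes.

## 2. Preliminaries

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $n$, with identity $e$ and cone of squares $\mathcal K$. We use the inner product $\langle x,z\rangle=\mathbf{tr}(x\circ z)$, for which the operators
$$L(x)z=x\circ z,\qquad Q_x=2L(x)^2-L(x^2)$$
are self-adjoint. We write $x\preceq z$ if $z-x\in\mathcal K$. The following facts from [3, Chapters II and III] are all that we assume.

**(F1)** Every $z\in\mathcal J$ can be written as $z=\sum_{i=1}^n\lambda_i(z)c_i$, where $c_1,\dots,c_n$ is a Jordan frame. The $c_i$ are orthonormal idempotents of trace one, with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_i c_i=e$.

**(F2)** $\mathcal K$ is a self-dual convex cone. It consists of the elements with nonnegative eigenvalues, and $\operatorname{int}\mathcal K$ consists of those with positive eigenvalues.

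**(F3)** For $p,x\in\operatorname{int}\mathcal K$, the operator $Q_p$ maps $\mathcal K$ onto $\mathcal K$, and
$$Q_p^{-1}=Q_{p^{-1}},\qquad (Q_px)^{-1}=Q_p^{-1}x^{-1},\qquad Q_{Q_px}=Q_pQ_xQ_p .$$

Powers are defined through (F1). In particular, $Q_{x^{1/2}}x^t=x^{t+1}$ for $x\in\operatorname{int}\mathcal K$. We put
$$\|z\|_F=\sqrt{\langle z,z\rangle},\qquad \|z\|_2=\max_i|\lambda_i(z)|,\qquad \operatorname{av}(z)=\frac{\langle z,e\rangle}{n}.$$
Thus $\operatorname{av}(z)$ is the mean of the eigenvalues, and $z\mapsto z-\operatorname{av}(z)e$ is the orthogonal projection onto $e^\perp$. The bound $\|z\|_2\le t$ is equivalent to $-te\preceq z\preceq te$. From (F1) we read off
$$\|z\|_2\le\|z\|_F\le\sqrt n\,\|z\|_2,\qquad \|z^2\|_F\le\|z\|_F^2,\qquad |\operatorname{av}(z)|\le\|z\|_F/\sqrt n .$$

**Lemma 2.1.** *If $x\in\operatorname{int}\mathcal K$, then $L(x)$ is invertible and $L(x)^{-1}$ maps $\mathcal K$ into $\mathcal K$.*

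*Proof.* For $z=\sum_i\lambda_ic_i$ we have
$$\langle x\circ z,c_i\rangle=\langle x,z\circ c_i\rangle=\lambda_i\langle x,c_i\rangle,\qquad \langle x,c_i\rangle\ge\lambda_{\min}(x)>0 .$$
So $x\circ z=0$ forces all $\lambda_i=0$, and $x\circ z\in\mathcal K$ forces all $\lambda_i\ge0$. □

## 3. Inexact interior-point methods for CQSCP

Let $\mathcal A:\mathcal J\to\mathbb R^m$ be linear, let $\mathcal H$ be a self-adjoint positive semidefinite operator on $\mathcal J$, and let $b\in\mathbb R^m$ and $c\in\mathcal J$. The primal and dual problems are
$$\min\{\tfrac12\langle x,\mathcal Hx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\},$$
$$\max\{-\tfrac12\langle x,\mathcal Hx\rangle+b^Ty:\ \mathcal A^Ty+s-\mathcal Hx=c,\ s\in\mathcal K\}.$$
Let $\mathcal F^0$ be the set of triples $(x,y,s)$ that satisfy both linear constraints and have $x,s\in\operatorname{int}\mathcal K$. For such a triple put
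$$w=Q_{x^{1/2}}s,\qquad \mu=\frac{\langle x,s\rangle}{n}=\operatorname{av}(w).$$
The duality gap is $n\mu$.

The NT scaling [5, 11] is $p=u^{-1/2}$, where $u=Q_{x^{1/2}}w^{-1/2}$. By (F3),
$$Q_us=Q_{x^{1/2}}Q_{w^{-1/2}}w=x,\qquad Q_u=Q_{u^{1/2}}^2=Q_p^{-2}.$$
Hence the two scaled variables coincide:
$$v:=Q_px=Q_p^{-1}s\in\operatorname{int}\mathcal K,\qquad \operatorname{av}(v^2)=\mu. \tag{3.1}$$

Fix $\sigma\in(0,1)$ and let $\xi=\sigma\mu e-v^2$. Write $d_x=Q_p\Delta x$ and $d_s=Q_p^{-1}\Delta s$. An inexact NT direction with residual $r$ is a solution of
$$\mathcal A\Delta x=0,\qquad \mathcal A^T\Delta y+\Delta s-\mathcal H\Delta x=0,\qquad v\circ(d_x+d_s)=\xi+r. \tag{3.2}$$
This is system (3.7) of [12], with the first two equations left unscaled. These two equations give
$$\langle d_x,d_s\rangle=\langle\Delta x,\Delta s\rangle=\langle\Delta x,\mathcal H\Delta x\rangle\ge0. \tag{3.3}$$
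One iteration with step size $\alpha$ moves to
$$(x(\alpha),y(\alpha),s(\alpha))=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s),$$
which again satisfies the linear constraints. We write $\mu(\alpha)=\langle x(\alpha),s(\alpha)\rangle/n$.

## 4. Convergence analysis

For $\theta,\gamma\in(0,1)$ define
$$\mathcal C_F(\theta)=\{z:\ \|z-\operatorname{av}(z)e\|_F\le\theta\operatorname{av}(z)\},$$
$$\mathcal C_2(\gamma)=\{z:\ \gamma\operatorname{av}(z)e\preceq z\preceq\gamma^{-1}\operatorname{av}(z)e\}.$$
Both sets are convex cones, because $\operatorname{av}$ is linear. Let $\mathcal C$ denote either of them, and put
$$\mathcal N(\mathcal C)=\{(x,y,s)\in\mathcal F^0:\ w\in\mathcal C\}.$$
The two choices give exactly the neighborhoods $\mathcal N_F(\theta)$ and $\mathcal N_2(\gamma)$ of [12].

A linear map $T$ on $\mathcal J$ is *doubly stochastic* if $T\mathcal K\subseteq\mathcal K$ and $Te=T^*e=e$.

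**Lemma 4.1.** *Every doubly stochastic map sends $\mathcal C$ into $\mathcal C$.*

*Proof.* Take spectral decompositions $z=\sum_j\lambda_jc_j$ and $Tz=\sum_i\nu_if_i$. The numbers $t_{ij}=\langle f_i,Tc_j\rangle$ are nonnegative, all their row and column sums equal one, and $\nu_i=\sum_jt_{ij}\lambda_j$. Such averaging keeps the mean $a=\operatorname{av}(z)$ and does not enlarge the range of the eigenvalues. This settles $\mathcal C_2(\gamma)$. For $\mathcal C_F(\theta)$, convexity of the square gives
$$\sum_i(\nu_i-a)^2\le\sum_{i,j}t_{ij}(\lambda_j-a)^2=\sum_j(\lambda_j-a)^2. \qquad\square$$

**Lemma 4.2.** *Let $x,s,p\in\operatorname{int}\mathcal K$ be arbitrary, and put $\bar x=Q_px$ and $\underline s=Q_p^{-1}s$. Then*
$$\bar x\circ\underline s\in\mathcal C\ \Longrightarrow\ Q_{x^{1/2}}s\in\mathcal C\ \Longrightarrow\ Q_{\bar x^{1/2}}\underline s\in\mathcal C .$$

*Proof.* The three elements are the images of $s$ under the invertible maps
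$$M_1=L(\bar x)Q_p^{-1},\qquad M_2=Q_{x^{1/2}},\qquad M_3=Q_{\bar x^{1/2}}Q_p^{-1}.$$
Since $Q_p^{-1}x^{-1}=\bar x^{-1}$ and $Q_p^{-1}\bar x=x$, each of them satisfies
$$M_ix^{-1}=e,\qquad M_i^*e=x .$$
Therefore $M_2M_1^{-1}$, $M_3M_2^{-1}$ and their adjoints fix $e$. Both maps send $\mathcal K$ into $\mathcal K$, by (F3) and Lemma 2.1. So they are doubly stochastic, and Lemma 4.1 applies. □

With the NT scaling, the last element in Lemma 4.2 is $v^2$. Thus
$$(x,y,s)\in\mathcal N(\mathcal C)\ \Longrightarrow\ v^2\in\mathcal C. \tag{4.1}$$

**Lemma 4.3.** *Let $v\in\operatorname{int}\mathcal K$ and $\langle d_x,d_s\rangle\ge0$, and put $\rho=\|v\circ(d_x+d_s)\|_F/\lambda_{\min}(v)$. Then*
$$\|d_x\|_F\le\rho,\qquad\|d_s\|_F\le\rho,\qquad\|d_x\circ d_s\|_F\le\rho^2/2 .$$

*Proof.* Put $d=d_x+d_s$ and $q=d_x-d_s$. Since $d^2\in\mathcal K$,
$$\lambda_{\min}(v)\|d\|_F^2\le\langle v,d^2\rangle=\langle v\circ d,d\rangle\le\|v\circ d\|_F\|d\|_F .$$
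Together with $\langle d_x,d_s\rangle\ge0$, this gives $\|q\|_F\le\|d\|_F\le\rho$. Now use $2d_x=d+q$, $2d_s=d-q$ and $4\,d_x\circ d_s=d^2-q^2$. □

This also shows that (3.2) is solvable for every $r$. The pairs $(\Delta x,\Delta s)$ allowed by its first two equations are those with $\Delta x\in\ker\mathcal A$ and $\Delta s-\mathcal H\Delta x\in(\ker\mathcal A)^\perp$. They form a space of dimension $\dim\mathcal J$. On this space the linear map $(\Delta x,\Delta s)\mapsto v\circ(d_x+d_s)$ is injective by (3.3) and Lemma 4.3, so it is onto $\mathcal J$.

The next lemma describes one iteration of either method.

**Lemma 4.4.** *Let $(x,y,s)\in\mathcal N(\mathcal C)$, and let the direction solve (3.2). Suppose that $\omega,B>0$ and $\alpha\in(0,1]$ satisfy*
$$v^2\succeq\omega\mu e,\qquad\|\xi+r\|_F\le B\mu,\qquad\alpha B<\omega .$$
*Put $g=(r+\alpha\,d_x\circ d_s)/\mu$. Then*
$$\Big\|g-\frac r\mu\Big\|_F\le\frac{\alpha B^2}{2\omega},\qquad \mu(\alpha)=\big(1-\alpha(1-\sigma-\operatorname{av}(g))\big)\mu. \tag{4.2}$$
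*If moreover $\sigma e+g\in\mathcal C$, then $(x(\alpha),y(\alpha),s(\alpha))\in\mathcal N(\mathcal C)$.*

*Proof.* By (3.3), Lemma 4.3 applies, and $\rho\le B\sqrt{\mu/\omega}$. This gives the bound on $g$. It also gives $\alpha\rho<\sqrt{\omega\mu}\le\lambda_{\min}(v)$. Hence
$$Q_px(\alpha)=v+\alpha d_x\succeq(\lambda_{\min}(v)-\alpha\rho)e$$
lies in $\operatorname{int}\mathcal K$, and the same holds for $Q_p^{-1}s(\alpha)=v+\alpha d_s$. So the new point is in $\mathcal F^0$.

By the last equation of (3.2),
$$Q_px(\alpha)\circ Q_p^{-1}s(\alpha)=(1-\alpha)\,v^2+\alpha\mu\,(\sigma e+g). \tag{4.3}$$
Applying $\operatorname{av}$ gives the formula for $\mu(\alpha)$. If $\sigma e+g\in\mathcal C$, then the right-hand side of (4.3) is in the convex cone $\mathcal C$, by (4.1). The first implication of Lemma 4.2, applied to $x(\alpha)$, $s(\alpha)$ and the current $p$, now yields $Q_{x(\alpha)^{1/2}}s(\alpha)\in\mathcal C$. □

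### 4.1. The short-step parameters

As in [6, 12], we take $\theta=0.1$, $\delta=0.3$ and $\sigma=1-\beta/\sqrt n$ with $\beta=0.1$.

**Lemma 4.5.** *Let $(x,y,s)\in\mathcal N_F(0.1)$, $\sigma=1-0.1/\sqrt n$ and $\|r\|_F\le0.3\|\xi\|_F$. For every $\alpha\in(0,1]$, the new point lies in $\mathcal N_F(0.1)$ and*
$$\mu(\alpha)\le(1-0.03\,\alpha/\sqrt n)\mu .$$

*Proof.* By (3.1) and (4.1), $\|v^2-\mu e\|_F\le0.1\mu$, so we may take $\omega=0.9$. The two terms of $\xi=(\mu e-v^2)-(1-\sigma)\mu e$ are orthogonal, and each has norm at most $0.1\mu$. Thus $\|\xi\|_F\le0.15\mu$ and $\|r\|_F\le0.045\mu$, and we may take $B=0.2$. Then $\alpha B<\omega$, and (4.2) gives
$$\|g\|_F\le0.045+\frac{0.04}{1.8}<0.07,\qquad|\operatorname{av}(g)|\le\frac{0.07}{\sqrt n}.$$
For $z=\sigma e+g$ we obtain $\operatorname{av}(z)\ge0.83$ and $\|z-\operatorname{av}(z)e\|_F\le\|g\|_F<0.07$. So $z\in\mathcal C_F(0.1)$. Also $1-\sigma-\operatorname{av}(g)\ge0.03/\sqrt n$. Both claims follow from Lemma 4.4. □

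### 4.2. The short-step iteration bound

**Theorem 4.6.** *Start from $(x^0,y^0,s^0)\in\mathcal N_F(0.1)$. At each iteration take the step $\alpha=1$ along a solution of (3.2) with $\sigma=1-0.1/\sqrt n$ and $\|r\|_F\le0.3\|\xi\|_F$. Then all iterates lie in $\mathcal N_F(0.1)$. If $0<\varepsilon<1$ and $\mu^0\le\varepsilon^{-k}$ for a constant $k>0$, then $\mu^l\le\varepsilon$ for all*
$$l\ge L=\Big\lceil34(k+1)\sqrt n\,\log\frac1\varepsilon\Big\rceil=O\Big(\sqrt n\log\frac1\varepsilon\Big).$$

*Proof.* By Lemma 4.5 and induction, the iterates stay in $\mathcal N_F(0.1)$ and $\mu^l\le\exp(-0.03\,l/\sqrt n)\,\mu^0$. For $l\ge L$ this is at most $\varepsilon^{k+1}\varepsilon^{-k}=\varepsilon$. □

The case $\varepsilon\ge1$ is trivial here and below, since then $\mu^0\le\varepsilon^{-k}\le\varepsilon$ and $\mu^l$ decreases.

## 5. Analysis of the large-step method

As in [6, 12], we now take $\gamma=\sigma=0.5$ and $\delta=0.05$.

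**Lemma 5.1.** *Let $(x,y,s)\in\mathcal N_2(0.5)$, $\sigma=0.5$ and $\|r\|_2\le0.05\|\xi\|_2$. For $0<\alpha\le1/(50n)$, the new point lies in $\mathcal N_2(0.5)$ and*
$$\mu(\alpha)\le(1-\alpha/3)\mu .$$

*Proof.* By (3.1) and (4.1), the eigenvalues of $v^2$ lie in $[\mu/2,2\mu]$. Thus $\|\xi\|_2\le1.5\mu$ and $\|r\|_2\le0.075\mu$, and we may take $\omega=0.5$ and $B=1.6\sqrt n$. Then $\alpha B<\omega$, and (4.2) gives
$$\|g\|_2\le0.075+\frac{2.56}{50}<\frac16 .$$
So the eigenvalues of $\sigma e+g$, and also their mean, lie in $[\frac13,\frac23]$. Any two numbers in this interval differ by a factor of at most $2$, whence $\sigma e+g\in\mathcal C_2(0.5)$. Also $1-\sigma-\operatorname{av}(g)\ge\frac13$. Both claims follow from Lemma 4.4. □

### 5.1. The large-step iteration bound

**Theorem 5.2.** *Start from $(x^0,y^0,s^0)\in\mathcal N_2(0.5)$. At each iteration take the step $\alpha=1/(50n)$ along a solution of (3.2) with $\sigma=0.5$ and $\|r\|_2\le0.05\|\xi\|_2$. Then all iterates lie in $\mathcal N_2(0.5)$. If $0<\varepsilon<1$ and $\mu^0\le\varepsilon^{-k}$ for a constant $k>0$, then $\mu^l\le\varepsilon$ for all*
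$$l\ge L=\Big\lceil150(k+1)\,n\log\frac1\varepsilon\Big\rceil=O\Big(n\log\frac1\varepsilon\Big).$$

*Proof.* By Lemma 5.1 and induction, the iterates stay in $\mathcal N_2(0.5)$ and $\mu^l\le\exp(-l/(150n))\,\mu^0$. For $l\ge L$ this is at most $\varepsilon$. □

## 6. Conclusions and remarks

Theorems 4.6 and 5.2 contain Theorems 4.10 and 5.4 of [12] as the case $r=\delta\xi$. They hold for every rank $n\ge1$. The guaranteed relative decrease of $\mu$ per iteration is $0.03/\sqrt n$ for the short-step method and $1/(150n)$ for the large-step method, compared with $0.02/\sqrt n$ and $1/(500n)$ in [12]. The methods themselves are unchanged, so we refer to [12] for numerical examples.

Lemmas 4.2 and 4.4 use only that $\mathcal C$ is a convex cone preserved by doubly stochastic maps. They therefore apply to any other neighborhood described by such a cone. For a new neighborhood, it remains only to choose $\omega$ and $B$ and to test whether $\sigma e+g\in\mathcal C$.
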